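\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathfrak{O}}
\newcommand{\Col}{\mathfrak{C}}
\newcommand{\qto}{\mathrel{{\circ}\mkern-4mu{\rightarrow}}}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\ant}{ant}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sa}{sa}
\DeclareMathOperator{\tail}{tail}

\begin{document}

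\title[Interventional Markov Equivalence via Open Walks]{Open Walks and Interventional Markov Equivalence for Ancestral Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interventions split a Markov equivalence class of ancestral graphs into smaller classes, which Solus characterized in terms of colliders with order.
His proof uses the theory of ribbonless graphs to reduce the problem to a theorem of Ali, Richardson and Spirtes, whose own proof is long.
We give a short proof of the full characterization that starts from the definitions and assumes neither of these ingredients.
We first replace $m$-connecting paths by a class of walks that can be cut and spliced easily.
We then apply a single shortcut lemma twice to an extremal walk, and this proves the theorem of Ali, Richardson and Spirtes.
The interventional statement follows because an inducing path with an interior node never meets an intervention node.
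\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec: introduction}

A basic question in causal inference is how much of a causal graph a given set of experiments can reveal.
The conditional independence relations of the observational distribution determine at most a Markov equivalence class, and interventions divide this class further.
For directed acyclic graphs (DAGs), the resulting classes were described by Hauser and B\"uhlmann \cite{HB12} when the interventions are perfect, and by Yang, Katcoff and Uhler \cite{YKU18} in general.

When there are latent confounders and selection variables, DAGs give way to the ancestral graphs (AGs) of Richardson and Spirtes \cite{RS02}.
Markov equivalence of maximal ancestral graphs (MAGs) has been characterized through discriminating paths by Spirtes and Richardson \cite{SR97}, through minimal collider paths by Zhao, Zheng and Liu \cite{ZZL05}, and through colliders with order by Ali, Richardson and Spirtes \cite{ARS09}.
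Hu and Evans \cite{HE20} derived a further criterion from the first of these.
More recently, Yao and Mooij \cite{YM25} extended the first criterion, and Meek and Sadeghi \cite{MS26} the second, to larger families of graphs.
On the interventional side, Kocaoglu et al.\ \cite{KJSB19} treated controlled interventions in the presence of latent confounders.
Solus \cite[Theorem 2]{S19} characterized interventional Markov equivalence for all AGs, provided that no endpoint of an undirected edge is targeted twice.

The proof of Solus's theorem has two layers.
The first, in \cite[Appendix B]{S19}, consists of five lemmas and a proposition, and it draws on results about ribbonless graphs and their maximal extensions.
It reduces the theorem to \cite[Theorem 3.7]{ARS09}.
The second layer is the proof of that theorem, which occupies Sections 3.3--3.10 of \cite{ARS09} and holds most of the difficulty.

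In this paper we shorten both layers, and we use no external result in doing so.
Section~\ref{sec: definitions} fixes the definitions.
Section~\ref{sec: main} states the theorem and the proposition on extremal walks that drives the proof.
Section~\ref{sec: invariances}, which is not needed for the theorem, examines its distributional counterpart in \cite{S19}.
Section~\ref{sec: discussion} says which ideas are inherited and where the savings come from.
The complete proof of the theorem is in Appendices~\ref{app: preliminary} and~\ref{app: main}.

\section{Formal Independence Models and Ancestral Graphs}
\label{sec: definitions}

Our graphs are finite and loopless, and two nodes are joined by at most one edge, which is undirected ($u-v$), directed ($u\to v$) or bidirected ($u\leftrightarrow v$).
Each end of an edge is thus a \emph{tail} or an \emph{arrowhead}.
We write $u\qto v$ for an edge with an arrowhead at $v$, and we call $u$ a \emph{parent} of $v$ if $u\to v$.

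A \emph{walk} is a sequence of nodes in which consecutive nodes are adjacent, and a \emph{path} is a walk without repeated nodes.
An interior occurrence of a node on a walk is a \emph{collider} if both neighboring edges of the walk have an arrowhead there, and a \emph{noncollider} otherwise.
A \emph{triple} is a path on three nodes, identified with its reverse.
Its \emph{type}, collider or noncollider, is that of its middle node.

A walk is \emph{anterior} if each edge has a tail at the node from which it is traversed, and it is \emph{directed} if, in addition, none of its edges is undirected.
We write $\ant(K)$ and $\an(K)$ for the sets of nodes from which an anterior walk, respectively a directed walk, leads to the set $K$.
Walks of length zero are allowed, so $K\subseteq\an(K)\subseteq\ant(K)$.

A path between distinct nodes $a,b\notin C$ is \emph{$m$-connecting given $C$} if its colliders lie in $\an(C)$ and its noncolliders lie outside $C$.
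If there is no such path, then $C$ \emph{separates} $a$ and $b$.
The \emph{formal independence model} $\J(\GG)$ consists of the statements $\langle A,B\mid C\rangle$, with $A,B,C$ disjoint, such that $C$ separates every $a\in A$ from every $b\in B$.
Graphs on the same nodes are \emph{Markov equivalent} if their models agree.

\subsection{Ancestral graphs}
Let $\sa(\GG)$ be the set of endpoints of undirected edges of $\GG$, called \emph{selection adjacent} nodes.
The graph $\GG$ is an \emph{ancestral graph} if the following hold.
\begin{enumerate}
\item[(A1)] If $u\qto v$, then $v\notin\an(u)$.
\item[(A2)] If $u\qto v$, then $v\notin\sa(\GG)$.
\end{enumerate}
Two consequences are immediate.
\begin{enumerate}
\item[(A3)] If $u\qto v\to w$, then $u\neq w$, and any edge between $u$ and $w$ has an arrowhead at $w$.
\item[(A4)] If $u\qto v$, then every anterior walk starting at $v$ is directed.
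\end{enumerate}
An AG is \emph{maximal} if any two nonadjacent nodes are separated by some set.
A path between $a$ and $b$ is \emph{inducing} if its interior nodes are colliders and lie in $\an(\{a,b\})$.
The \emph{maximal extension} $\overline{\GG}$ of an AG $\GG$ is obtained by adding $a\leftrightarrow b$ whenever $a$ and $b$ are nonadjacent and joined by an inducing path in $\GG$.

\subsection{Colliders with order}
A path $\langle v_0,\ldots,v_m,y,z\rangle$ with $m\geq0$ is \emph{discriminating} if $v_0$ and $z$ are nonadjacent and each of $v_1,\ldots,v_m$ is a collider on the path and a parent of $z$.
It \emph{discriminates} the triple $\langle v_m,y,z\rangle$.
Its \emph{earlier triples} are the $m$ triples of the path centered at $v_1,\ldots,v_m$.

Put $\OO_{-1}(\GG)=\emptyset$.
For $t\geq0$, let $\OO_t(\GG)$ be the set of triples discriminated by a path whose earlier triples all lie in $\OO_{t-1}(\GG)$.
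These sets increase with $t$, and $\OO_0(\GG)$ consists of the triples with nonadjacent ends.
A triple \emph{has order} if it lies in some $\OO_t(\GG)$, and a discriminating path \emph{has order} if all its earlier triples do.
So a triple has order exactly when it is discriminated by a path with order.
This is the notion of \cite[Definition 3.11]{ARS09} and \cite[Appendix A]{S19}, with order zero absorbed into the case $m=0$.
We write $\Col(\GG)$ for the set of collider triples with order.

\subsection{Interventional graphs}
Let $\GG$ have node set $[p]$, and let $\I$ be a multiset of subsets of $[p]$, the \emph{intervention targets}.
To form $\GG^\I$, add for each nonempty member $I$ of $\I$ a node $\omega_I$ and the edges $\omega_I\to i$ for $i\in I$.
The set of new nodes is $W_\I$.
A node is \emph{doubly-intervened} if it belongs to two members of $\I$.

The nodes of $W_\I$ receive no arrowheads.
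They are therefore never colliders, and directed walks starting in $[p]$ stay in $\GG$.
Hence, for disjoint $A,B,C\subseteq[p]$,
\begin{equation}
\label{eqn: restriction}
\langle A,B\mid C\rangle\in\J(\GG)
\quad\Longleftrightarrow\quad
\langle A,B\mid C\cup W_\I\rangle\in\J(\GG^\I).
\end{equation}
Following \cite{S19}, we call $\GG$ and $\HH$ \emph{$\I$-Markov equivalent} if $\J(\GG^\I)=\J(\HH^\I)$.
The \emph{$\I$-colliders with order} of $\GG^\I$ are the members of $\Col(\GG^\I)\setminus\Col(\GG)$.

\section{$\I$-Markov Equivalence via Open Walks}
\label{sec: main}

Our aim is the following theorem.

\begin{theorem}[{\cite[Theorem 2]{S19}}]
\label{thm: main}
Suppose that $\GG$ and $\HH$ are AGs on $[p]$ and that no node of $\sa(\GG)\cup\sa(\HH)$ is doubly-intervened by $\I$.
Then these conditions are equivalent:
\begin{enumerate}[1.]
\item $\J(\GG^\I)=\J(\HH^\I)$.
\item $\J(\overline{\GG}^\I)=\J(\overline{\HH}^\I)$.
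\item $\J(\overline{\GG})=\J(\overline{\HH})$, and the $\I$-colliders with order of $\overline{\GG}^\I$ and of $\overline{\HH}^\I$ coincide.
\end{enumerate}
\end{theorem}

The main task is to carry an $m$-connection from one MAG to another when only the triples with order are known to agree.
For this we want a connection made of triples with order, and we find it by minimizing over the following class of walks.

\begin{definition}
\label{def: open}
In an AG, fix distinct nodes $a,b$ and a set $C$ containing neither, and put $K=C\cup\{a,b\}$.
A walk is \emph{open} if all its nodes lie in $\ant(K)$ and none of its noncolliders lies in $C$.
For $v\in\ant(K)$, let $\delta(v)$ be the length of a shortest anterior walk from $v$ to $K$.
An open walk $\langle x_0,\ldots,x_n\rangle$ from $a$ to $b$ is \emph{extremal} if, among all such walks, it minimizes $n$ and, subject to this, $\sum_i\delta(x_i)$.
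\end{definition}

An open walk from $a$ to $b$ exists exactly when $C$ does not separate $a$ and $b$, and an extremal one is a path (Lemma~\ref{lem: walks}).
The advantage of open walks is that, inside $\ant(K)$, neither a repeated node nor a new collider does any harm.
When we modify a walk, we need only check that nodes of $C$ keep their arrowheads.

\begin{proposition}
\label{prop: extremal}
Let $\pi=\langle x_0,\ldots,x_n\rangle$ be an extremal walk in a MAG.
\begin{enumerate}[1.]
\item Every triple $\langle x_{i-1},x_i,x_{i+1}\rangle$ has order.
\item If $x_i$ is a collider on $\pi$ and $x_i\to d$, where $d\in\ant(K)$ and $\delta(d)<\delta(x_i)$, then $\langle x_{i-1},x_i,d\rangle$ or $\langle x_{i+1},x_i,d\rangle$ has order.
\end{enumerate}
\end{proposition}

The first part ensures that $\pi$ has the same colliders in the second graph.
The second ensures that these colliders remain ancestors of $K$.
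This yields the observational theorem, which we state with an auxiliary third condition modeled on the criterion of \cite{SR97}.

\begin{theorem}[{cf.\ \cite[Theorem 3.7]{ARS09}}]
\label{thm: MAGs}
For MAGs $\GG$ and $\HH$ on the same nodes, these conditions are equivalent:
\begin{enumerate}[(a)]
\item $\J(\GG)=\J(\HH)$.
\item The graphs have the same adjacencies, and $\Col(\GG)=\Col(\HH)$.
\item The graphs have the same adjacencies, and whenever a path is a discriminating path with order in both, the triple it discriminates has the same type in both.
\end{enumerate}
\end{theorem}

To deduce Theorem~\ref{thm: main}, we erase the arrowheads of $\GG^\I$ at selection adjacent nodes.
Each such node has at most one, so no collider is lost.
The result is an AG, and it is maximal if $\GG$ is (Lemma~\ref{lem: star}).
Theorem~\ref{thm: MAGs} then applies.

\section{Invariances for Directed Ancestral Graphs}
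\label{sec: invariances}

An AG without undirected edges is called \emph{directed}, and for such graphs Theorem~\ref{thm: main} holds for every $\I$.
In this setting, with $\emptyset\in\I$, \cite[Theorem 6]{S19} adds a fourth condition, $\M_\I(\GG)=\M_\I(\HH)$.
This addition needs an amendment.

A \emph{head} \cite{R09} is a nonempty set $S$ of nodes, none an ancestor of another, that lies in one bidirected component $D$ of the subgraph induced on $\an(S)$.
Its \emph{tail} is $\tail(S)=(D\setminus S)\cup\pa(D)$, where $\pa(D)$ is the set of parents of nodes of $D$.
For $\I=\{\emptyset,I\}$, the set $\M_\I(\GG)$ of \cite[equation (6)]{S19} consists of the pairs $(f^{(\emptyset)},f^{(I)})$ of densities Markov to $\GG$ that give the same conditional law of $X_S$ given $X_{\tail(S)}$ for each head $S$ disjoint from $I$.

\begin{example}
\label{ex: heads}
Let $\GG$ have the edges $1\to2\to3$ and $i\leftrightarrow4$ for $i=1,2,3$.
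Let $\HH$ be the same graph with $1\leftrightarrow2$ in place of $1\to2$, and take $\I=\{\emptyset,I\}$ with $I=\{1,2\}$.
Both graphs are MAGs whose only separation is $\langle1,3\mid2\rangle$.
In both interventional graphs the colliders with order are
\[
\langle1,4,3\rangle,\quad\langle\omega_I,1,4\rangle,\quad\langle\omega_I,2,4\rangle,\quad\langle2,4,3\rangle.
\]
So $\GG$ and $\HH$ are $\I$-Markov equivalent.

Let $f^{(\emptyset)}$ be the standard Gaussian density on $\mathbb{R}^4$, and obtain $f^{(I)}$ by changing the covariance of $X_1$ and $X_4$ to $1/2$.
Both densities are Markov to both graphs.
In $\HH$, the heads disjoint from $I$ are $\{3\}$, $\{4\}$ and $\{3,4\}$, and their tails lie in $\{2\}$.
The law of $(X_2,X_3,X_4)$ is unchanged, so the pair lies in $\M_\I(\HH)$.
In $\GG$, the head $\{3,4\}$ has tail $\{1,2\}$, so the pair does not lie in $\M_\I(\GG)$.
\end{example}

The equivalence does hold if we use the $\I$-Markov property \cite[Definition 7]{S19} instead.
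Let $\PP_\I(\GG)$ be the set of families $(f^{(I)})_{I\in\I}$ of positive densities on $\mathbb{R}^p$, each Markov to $\GG$, such that $f^{(I)}(x_B\mid x_C)=f^{(\emptyset)}(x_B\mid x_C)$ whenever $B,C\subseteq[p]$ and
\begin{equation}
\label{eqn: invariance}
\langle B,\omega_I\mid C\cup W_\I\setminus\{\omega_I\}\rangle\in\J(\GG^\I).
\end{equation}

\begin{corollary}
\label{cor: invariance}
Let $\emptyset\in\I$.
Directed AGs $\GG$ and $\HH$ on $[p]$ are $\I$-Markov equivalent if and only if $\PP_\I(\GG)=\PP_\I(\HH)$.
\end{corollary}

This is the uncontrolled analogue of \cite[Theorem 2]{KJSB19}, and it is the statement that the argument for \cite[Theorem 6]{S19} addresses.
By Example~\ref{ex: heads}, the step that fails there is the identification of $\M_\I$ with $\PP_\I$ in \cite[Theorem 4]{S19}.
We prove the corollary in Appendix~\ref{app: invariances}.

\section{Discussion}
\label{sec: discussion}

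The overall plan of the proof of Theorem~\ref{thm: MAGs} is due to Spirtes and Richardson \cite{SR97} and to Ali, Richardson and Spirtes \cite{ARS09}.
They choose a minimal $m$-connecting path whose colliders are as close as possible to the conditioning set, and they find discriminating paths along it.
Proposition~\ref{prop: extremal} is the counterpart for open walks of their conclusions.
The induction in Lemma~\ref{lem: transfer} follows \cite[Lemma 3.10 and Proposition 3.12]{ARS09}.

The facts in Appendix~\ref{app: preliminary} are also known, and we prove them only to keep the paper self-contained.
Lemma~\ref{lem: walks} is a form of the augmentation criterion of \cite{RS02}, and its rerouting step appears, for example, in \cite[Proposition 3.3]{HE20}.
Lemma~\ref{lem: maximal} is from \cite[Sections 4 and 5]{RS02}, and Lemma~\ref{lem: discriminate} is from \cite[Section 3.4]{ARS09}.
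Erasing arrowheads at selection adjacent nodes gives the anterior graph of Sadeghi and Lauritzen \cite{SL14}.
Its use in this problem, and the fact that intervening commutes with maximal extension, are due to Solus \cite{S19}.

The savings come from three places.
First, by minimizing over open walks we never have to check that a shortcut is a path or that its new colliders are ancestors of $C$.
One short lemma then handles both the chords of the extremal path and the edges leaving its colliders.
Second, one must show that the discriminating paths along the extremal path do not depend on one another circularly.
In the recent account \cite{YM25}, which follows \cite{SR97} for a larger family of graphs, this takes four lemmas (Lemmas 15--18 there).
Here it is enough to look at two successive triples without order.
Third, an inducing path with an interior node has an arrowhead at each of its nodes, so it cannot meet $W_\I$.
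This observation replaces the use of ribbonless graphs in \cite{S19}, and no structural description of the $\I$-colliders with order is needed.

\appendix

\section{Preliminary Results on AGs}
\label{app: preliminary}

Throughout this appendix $\GG$ is an AG.

\begin{lemma}
\label{lem: walks}
Let $a,b,C,K$ be as in Definition~\ref{def: open}.
\begin{enumerate}[1.]
\item A walk from $a$ to $b$ is open if its colliders lie in $\an(K)$ and its noncolliders lie outside $C$.
\item A shortest open walk from $a$ to $b$ is a path.
\item There is an open walk from $a$ to $b$ if and only if $C$ does not separate $a$ and $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) From any noncollider, leave along an edge of the walk that has a tail there, and continue in that direction to the first collider or endpoint.
Each noncollider passed on the way is left by a tail.
This holds by definition if it was entered by an arrowhead, and by (A2) if it was entered by an undirected edge.
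We have thus followed an anterior walk to $\an(K)$, so the starting node lies in $\ant(K)$.

(2) If a node occurs twice, delete the part between the two occurrences and merge them.
If the node lies in $C$, then both occurrences were colliders, and so is the merged one.
Hence the shorter walk is open.

(3) An $m$-connecting path is open by (1).
Conversely, if there is an open walk from $a$ to $b$, then by (2) we may choose an open path $\pi$ from $a$ to $b$ with the fewest colliders.
Suppose that a collider $v$ of $\pi$ lies outside $\an(C)$.
By (A4), a directed path $\rho$ avoiding $C$ leads from $v$ to an endpoint, say $b$.
Follow $\pi$ from $a$ until it first meets $\rho$, and then follow $\rho$ to $b$.
This is an open path whose colliders are colliders of $\pi$ preceding $v$, contrary to the choice of $\pi$.
So $\pi$ is $m$-connecting.
\end{proof}

\begin{lemma}
\label{lem: maximal}
\leavevmode
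\begin{enumerate}[1.]
\item Two nodes are joined by an inducing path if and only if no set separates them.
\item If an inducing path has an interior node, then all its edges are bidirected, and neither endpoint is an ancestor of the other.
\item $\overline{\GG}$ is a MAG, and $\J(\overline{\GG})=\J(\GG)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use Lemma~\ref{lem: walks}.
An inducing path from $a$ to $b$ is open for every $C$.
Conversely, take $C=\ant(\{a,b\})\setminus\{a,b\}$.
The interior nodes of an open path from $a$ to $b$ then lie in $C$.
So they are colliders, and by (A4) they lie in $\an(\{a,b\})$.

(2) Let the path be $\langle a,q_1,\ldots,q_k,b\rangle$.
By (A1) we have $q_1\notin\an(a)$, so $q_1\in\an(b)$, and therefore $b\notin\an(a)$.
Symmetrically, $a\notin\an(b)$.
Since $q_1\in\an(b)$, this excludes $a\to q_1$.
Thus $a\leftrightarrow q_1$, and likewise $q_k\leftrightarrow b$.
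The remaining edges join two colliders.

(3) By (2), the added edges respect (A1) and (A2), so $\overline{\GG}$ is an AG.
They do not change the anterior walks, so open walks of $\GG$ are open in $\overline{\GG}$.
Given an open walk of $\overline{\GG}$, replace each added edge $u\leftrightarrow v$ by an inducing path of $\GG$.
By (2), this keeps the arrowheads at $u$ and $v$, and it inserts only colliders lying in $\an(\{u,v\})\subseteq\ant(K)$.
The result is open in $\GG$.
Lemma~\ref{lem: walks}(3) now gives $\J(\overline{\GG})=\J(\GG)$.
Finally, nonadjacent nodes of $\overline{\GG}$ can be separated in $\GG$ by (1), and hence in $\overline{\GG}$.
\end{proof}

\begin{lemma}
\label{lem: discriminate}
If $C$ separates the ends of a discriminating path $\langle v_0,\ldots,v_m,y,z\rangle$, then $y$ is a collider on the path if and only if $y\notin C$.
\end{lemma}

\begin{proof}
All of $v_1,\ldots,v_m$ lie in $C$, for if $v_i$ were the first outside $C$, then $\langle v_0,\ldots,v_i,z\rangle$ would be $m$-connecting.
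As the whole path is not $m$-connecting, $y$ is neither a collider in $C$ nor a noncollider outside $C$.
\end{proof}

\section{Lemmata and Proofs for Section~\ref{sec: main}}
\label{app: main}

\subsection{Proof of Proposition~\ref{prop: extremal}}
Both parts rest on the following shortcut lemma.

\begin{lemma}
\label{lem: shortcut}
Let $\pi=\langle x_0,\ldots,x_n\rangle$ be an open path from $a$ to $b$ in an AG.
Let $x_i$ be a collider on $\pi$ with $x_i\to d$, where $d\in\ant(K)$.
Then there is $j<i$ such that one of the following holds:
\begin{enumerate}
\item[\textup{(D)}] $x_{j+1},\ldots,x_i$ are colliders on $\pi$ and parents of $d$, while $x_j$ is neither equal nor adjacent to $d$;
\item[\textup{(S)}] $x_j\qto d$, and the walk $\langle x_0,\ldots,x_j,d\rangle$ is open.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the largest $j<i$ such that $x_j$ is not both a collider on $\pi$ and a parent of $d$.
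It exists because $x_0$ is not a collider.
We have $x_j\qto x_{j+1}\to d$, so by (A3) either (D) holds or $x_j\qto d$.
In the latter case, suppose that $x_j\in C$.
Then $x_j$ is a collider on $\pi$, so it is not a parent of $d$.
Hence $x_j\leftrightarrow d$, and $x_j$ is still a collider on the new walk.
Thus (S) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: extremal}]
By Lemma~\ref{lem: walks}(2), $\pi$ is a path.

(1) Call an index $i$ with $0<i<n$ \emph{bad} if $\langle x_{i-1},x_i,x_{i+1}\rangle$ has no order.
If $i$ is bad, then $x_{i-1}$ and $x_{i+1}$ are adjacent.
Omitting $x_i$ gives a shorter walk, which cannot be open.
So one of $x_{i-1},x_{i+1}$ is a collider on $\pi$ and has a tail on the edge between them.
By (A2), this edge is directed.
Call the bad index $i$ \emph{left} if $x_{i-1}$ is a collider on $\pi$ and $x_{i-1}\to x_{i+1}$, and \emph{right} in the mirror case.

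Let $i$ be left, and apply Lemma~\ref{lem: shortcut} to the collider $x_{i-1}$ with $d=x_{i+1}$.
In case (S), the shorter walk $\langle x_0,\ldots,x_j,x_{i+1},\ldots,x_n\rangle$ would be open, because its new edge has an arrowhead at $x_{i+1}$.
So (D) holds, and $\langle x_j,\ldots,x_i,x_{i+1}\rangle$ is a discriminating path.
As $i$ is bad, one of $j+1,\ldots,i-1$ is bad too.
We have shown:
\begin{enumerate}
\item[(L)] If $i$ is left, then there is a bad index below $i$. If $h$ is the largest one, then $x_h,\ldots,x_{i-1}$ are colliders on $\pi$ and parents of $x_{i+1}$.
\end{enumerate}
Reversing $\pi$ gives:
\begin{enumerate}
\item[(R)] If $h$ is right, then there is a bad index above $h$. If $i$ is the smallest one, then $x_{h+1},\ldots,x_i$ are colliders on $\pi$ and parents of $x_{h-1}$.
\end{enumerate}

Suppose that bad indices exist.
By (L) the smallest is right, and by (R) the largest is left.
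So there are successive bad indices $h<i$ with $h$ right and $i$ left.
By (L) and (R), the path $\langle x_{h-1},x_h,\ldots,x_i,x_{i+1}\rangle$ is inducing.
Its ends are therefore adjacent, by maximality and Lemma~\ref{lem: maximal}(1).
Applying (A3) to
\[
x_{h-1}\qto x_h\to x_{i+1}
\qquad\text{and}\qquad
x_{i+1}\qto x_i\to x_{h-1}
\]
shows that $x_{h-1}\leftrightarrow x_{i+1}$.
Omitting $x_h,\ldots,x_i$ now gives a shorter open walk, a contradiction.

(2) Apply Lemma~\ref{lem: shortcut} to $x_i$ and $d$, once for $\pi$ and once for its reverse.
Suppose that (S) holds both times.
Then there are $j<i<k$ such that
\[
\langle x_0,\ldots,x_j,d,x_k,\ldots,x_n\rangle
\]
is open, since $d$ is a collider on it.
This walk is either shorter than $\pi$, or it is $\pi$ with $x_i$ replaced by $d$.
As $\delta(d)<\delta(x_i)$, both possibilities contradict extremality.

So (D) holds at least once, say for $\pi$.
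Then $\langle x_j,\ldots,x_i,d\rangle$ is a discriminating path.
Its earlier triples are triples of $\pi$, which have order by (1).
Hence $\langle x_{i-1},x_i,d\rangle$ has order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: MAGs}}
We first show that condition (c) controls all triples with order.

\begin{lemma}
\label{lem: transfer}
If $\GG$ and $\HH$ satisfy condition \textup{(c)} of Theorem~\ref{thm: MAGs}, then every triple in $\OO_t(\GG)$ lies in $\OO_t(\HH)$ and has the same type in both graphs.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=-1$ being empty.
Let $\langle v_0,\ldots,v_m,y,z\rangle$ be a discriminating path of $\GG$ whose earlier triples lie in $\OO_{t-1}(\GG)$.
By induction, these triples are colliders in $\HH$ and lie in $\OO_{t-1}(\HH)$.

Suppose that $1\leq i\leq m$ and that $v_1,\ldots,v_{i-1}$ are parents of $z$ in $\HH$.
Then $\langle v_0,\ldots,v_i,z\rangle$ is a discriminating path with order in both graphs.
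The node $v_i$ is a noncollider on it in $\GG$, and hence in $\HH$ by (c).
Since $v_{i-1}\qto v_i$ in $\HH$, (A2) gives $v_i\to z$ in $\HH$.

It follows that all of $v_1,\ldots,v_m$ are parents of $z$ in $\HH$.
So the whole path is discriminating in $\HH$, and $\langle v_m,y,z\rangle\in\OO_t(\HH)$.
Its two types agree by (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: MAGs}]
(a)$\Rightarrow$(c).
In a MAG, two nodes are adjacent exactly when no set separates them, so the adjacencies agree.
The ends of a common discriminating path are separated by one and the same set in both graphs, and Lemma~\ref{lem: discriminate} applies.

(b)$\Rightarrow$(c).
The discriminated triple has order in both graphs.
If it is a collider in one, then it lies in $\Col(\GG)=\Col(\HH)$, so it is a collider in the other.

(c)$\Rightarrow$(b).
Apply Lemma~\ref{lem: transfer} in both directions.

(c)$\Rightarrow$(a).
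Suppose that $C$ does not separate $a$ and $b$ in $\GG$, and let $\pi$ be an extremal walk in $\GG$.
By symmetry and Lemma~\ref{lem: walks}(3), it suffices to show that $\pi$ is open in $\HH$.
By Proposition~\ref{prop: extremal}(1) and Lemma~\ref{lem: transfer}, $\pi$ has the same colliders in both graphs.
By Lemma~\ref{lem: walks}(1), it remains to show that each collider $v\notin K$ of $\pi$ is an ancestor of $K$ in $\HH$.

Take a shortest anterior walk from $v$ to $K$ in $\GG$.
By (A4), it has the form
\[
v=d_0\to d_1\to\cdots\to d_r.
\]
For $0<s<r$, the nodes $d_{s-1}$ and $d_{s+1}$ are nonadjacent.
Indeed, an edge between them would be $d_{s-1}\to d_{s+1}$ by (A1) and (A3), and this would shorten the walk.
By Proposition~\ref{prop: extremal}(2), $v$ has a neighbor $u$ on $\pi$ such that $\langle u,d_0,d_1\rangle$ has order.
Thus all triples of $\langle u,d_0,\ldots,d_r\rangle$ are noncolliders with order in $\GG$, and by Lemma~\ref{lem: transfer} they are noncolliders in $\HH$.
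Since $u\qto d_0$ in $\HH$, (A2) now forces $d_0\to d_1$ in $\HH$, then $d_1\to d_2$, and so on up to $d_r\in K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}
For an AG $\GG$ on $[p]$, let $\GG^\ast$ be obtained from $\GG^\I$ by replacing each edge $\omega_I\to s$ with $s\in\sa(\GG)$ by $\omega_I-s$.

\begin{lemma}
\label{lem: star}
Suppose that no node of $\sa(\GG)$ is doubly-intervened.
\begin{enumerate}[1.]
\item $\GG^\ast$ is an AG with $\J(\GG^\ast)=\J(\GG^\I)$ and $\Col(\GG^\ast)=\Col(\GG^\I)$.
\item $(\overline{\GG})^\ast$ is a MAG, and $\J(\overline{\GG}^\I)=\J(\GG^\I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In both $\GG^\I$ and $\GG^\ast$, all arrowheads are at nodes of $[p]$, and the directed walks starting in $[p]$ are those of $\GG$.
So $\GG^\ast$ inherits (A1) from $\GG$.
It satisfies (A2) because it has no arrowhead at any node of $\sa(\GG)\cup W_\I$.

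In $\GG^\I$, a node of $\sa(\GG)$ receives at most one arrowhead, so it is a collider on no path.
Hence every triple has the same type in $\GG^\I$ and $\GG^\ast$.
The definitions of $m$-connection and of order refer only to adjacencies, types of triples, and directed walks starting at colliders.
All three agree in the two graphs.

(2) By Lemma~\ref{lem: maximal}(2), an inducing path of $\GG^\ast$ with an interior node has only bidirected edges, so it avoids $W_\I$.
Thus $\GG^\ast$ and $\GG$ have the same such paths, and $(\overline{\GG})^\ast$ is the maximal extension of $\GG^\ast$.
By Lemma~\ref{lem: maximal}(3), it is a MAG that is Markov equivalent to $\GG^\ast$.
Since $\sa(\overline{\GG})=\sa(\GG)$, part (1) applies to both $\GG$ and $\overline{\GG}$, and
\[
\J(\overline{\GG}^\I)=\J((\overline{\GG})^\ast)=\J(\GG^\ast)=\J(\GG^\I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
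Conditions 1 and 2 are equivalent by Lemma~\ref{lem: star}(2).
To compare conditions 2 and 3, we rename $\overline{\GG}$ and $\overline{\HH}$ as $\GG$ and $\HH$.
Then $\GG$, $\HH$, $\GG^\ast$ and $\HH^\ast$ are all MAGs.

Condition 3 includes the equality $\J(\GG)=\J(\HH)$, and condition 2 implies it by \eqref{eqn: restriction}.
So we may assume this equality.
By Theorem~\ref{thm: MAGs}, $\Col(\GG)=\Col(\HH)$, and $\GG$ and $\HH$ have the same adjacencies.
Then $\GG^\ast$ and $\HH^\ast$ have the same adjacencies as well.
Theorem~\ref{thm: MAGs} for these two graphs, together with Lemma~\ref{lem: star}(1), gives
\[
\J(\GG^\I)=\J(\HH^\I)
\quad\Longleftrightarrow\quad
\Col(\GG^\I)=\Col(\HH^\I).
\]
A discriminating path of $\GG$ is also one of $\GG^\I$, so $\Col(\GG)\subseteq\Col(\GG^\I)$, and likewise for $\HH$.
As $\Col(\GG)=\Col(\HH)$, the equality on the right is equivalent to
\[
\Col(\GG^\I)\setminus\Col(\GG)=\Col(\HH^\I)\setminus\Col(\HH).
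\]
This says that the $\I$-colliders with order coincide.
\end{proof}

\section{Proof for Section~\ref{sec: invariances}}
\label{app: invariances}

Here we use one published result: for every DAG there is a nonsingular Gaussian distribution whose conditional independence relations are exactly the separations of the DAG \cite[Theorem 3.2]{SGS00}.
The same then holds for a directed AG.
Indeed, replacing each edge $u\leftrightarrow v$ by $u\leftarrow\ell_{uv}\to v$ preserves the separations among the original nodes, and we may marginalize over the new ones.

\begin{proof}[Proof of Corollary~\ref{cor: invariance}]
By \eqref{eqn: restriction}, $\J(\GG^\I)$ determines $\PP_\I(\GG)$, which gives one direction.
For the other, suppose that $\PP_\I(\GG)=\PP_\I(\HH)$.
By Lemma~\ref{lem: star}(2), we may replace $\GG$ and $\HH$ by their maximal extensions, so that $\GG^\I=\GG^\ast$ and $\HH^\I=\HH^\ast$ are MAGs.
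Call a statement \emph{testable} if it has the form in \eqref{eqn: invariance} or the form on the right of \eqref{eqn: restriction}.

Choose a nonsingular Gaussian vector $X$, indexed by $[p]\cup W_\I$, whose conditional independence relations are exactly $\J(\GG^\I)$.
Let $f^{(\emptyset)}$ be the density of $X_{[p]}$ given $X_{W_\I}=0$.
For $I\neq\emptyset$, let $f^{(I)}$ be its density given that $X_{W_\I}$ is the unit vector at $\omega_I$.
Gaussian conditional laws have constant covariance and affine mean.
So $X_A$ and $X_B$ are independent given $X_C$ under $f^{(I)}$ exactly when $\langle A,B\mid C\cup W_\I\rangle\in\J(\GG^\I)$.
Likewise, $f^{(I)}(x_B\mid x_C)=f^{(\emptyset)}(x_B\mid x_C)$ exactly when $X_{\omega_I}$ has coefficient zero in the regression of $X_B$ on $X_{C\cup W_\I}$, that is, exactly when \eqref{eqn: invariance} holds.
The family therefore lies in $\PP_\I(\GG)=\PP_\I(\HH)$, and so every testable statement of $\J(\HH^\I)$ lies in $\J(\GG^\I)$.
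By symmetry, the two models have the same testable statements.

In particular $\J(\GG)=\J(\HH)$, so $\GG^\I$ and $\HH^\I$ have the same adjacencies.
We check condition (c) of Theorem~\ref{thm: MAGs} for a common discriminating path with ends $a$ and $b$.
If $a,b\in W_\I$, then neither has a parent, and the path is $a\to y\leftarrow b$ in both graphs.
Otherwise, work in $\GG^\I$ and put $C=(\ant(\{a,b\})\cup W_\I)\setminus\{a,b\}$.
The interior nodes of an open path from $a$ to $b$ would lie in $C$, so they would be colliders and would avoid $W_\I$.
Such a path would be inducing, contrary to maximality.
So $C$ separates $a$ and $b$ in $\GG^\I$.
This statement is testable, so it also holds in $\HH^\I$.
By Lemma~\ref{lem: discriminate}, the discriminated triple has the same type in both graphs.
Theorem~\ref{thm: MAGs} now gives $\J(\GG^\I)=\J(\HH^\I)$.
\end{proof}

\end{document}
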